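# Analog Memory in Sigmoid Recurrent Networks: No Exact Continuous Attractors, but Doubly Exponentially Slow Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent networks are thought to store real numbers on continuous attractors, which are connected sets of fixed points. Small ReLU networks can form such sets exactly, while only approximate ones have been found with sigmoid units. Here, we show that exact ones do not exist: every finite tanh or logistic recurrent network, GRU, or LSTM with forget gates has finitely many fixed points, for every choice of weights. We then ask how close a network can come. For $N$ tanh neurons with weights bounded by $R$, the smallest possible drift along a connected set of diameter $\ell$ lies between $(\ell/2R)^{2^{O(N^6)}}$ and $(\ell/2R)^{3^{N-1}}$. The optimal drift is therefore doubly exponentially small in a power of $N$, and the same holds with gates. A doubly exponential rate is also attained by an attracting curve in a continuous-time network whose weights are $0$ and $\pm1$.

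## 1 Introduction

How a network holds a continuous quantity in memory is an old question in neuroscience and machine learning. The standard answer is a continuous attractor, in which each value of the quantity has its own fixed point (Ben-Yishai et al., 1995; Seung, 1996). Trained recurrent networks appear to use this mechanism: numerical searches find curves of very slow points in tanh networks, GRUs and LSTMs (Sussillo & Barak, 2013; Maheswaranathan et al., 2019).

For some activations, such curves can be exact. ReLU, softplus, GELU and SiLU satisfy $\phi(y)-\phi(-y)=y$, so two neurons suffice. For sigmoid units, Hochreiter & Schmidhuber (1997) observed that a single self-connected neuron cannot carry a signal without distortion, and Jordan et al. (2021) were unable to train GRUs to produce continuous attractors. To our knowledge, it has remained open whether many sigmoid units can cancel each other's distortions exactly, and if not, how small the remainder can be. Genericity arguments cannot decide this, because continuous attractors are expected to need special weights.

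We answer both questions. Our results are as follows:

- First, sigmoid networks have **finitely many** fixed points, and finitely many periodic points of each period, for all weights.
- Next, we prove an explicit **lower bound** on the drift along any connected set. It is doubly exponentially small in a power of the number of neurons.
- We show that a **doubly exponential** rate is attained. With two time constants, it is attained by a curve that **attracts** nearby states.
- Finally, the classical rank-one design of line attractors reaches at best a singly exponential rate with bounded weights.

All results concern noiseless networks with exact weights. Our bounds determine the doubly exponential form of the optimal drift, but they leave a polynomial gap in the top exponent.

## 2 Related Work

**Continuous Attractors in Finite Networks:** Noorman et al. (2024) showed that a few threshold-linear neurons can form an exact ring attractor. With saturating neurons, the usual approach is to fit low-rank feedback so that the drift is small (Seung et al., 2000; Darshan & Rivkind, 2022). Ságodi et al. (2024) bound the memory error of an approximate attractor by the largest speed along it, which is the quantity we minimize. Continuous attractors of artificial networks are also studied from a differential-geometric viewpoint in arXiv:2509.10514. We know of no earlier lower bound on drift that holds for all weights, and of no construction with a doubly exponential rate. Oscillations offer a different way to store analog values (Park et al., 2023), which our results do not exclude.

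**Counting Fixed Points:** Sard's theorem gives isolated fixed points for almost every bias. Khovanskii (1991) bounds the number of nondegenerate solutions and of connected components, which does not exclude curves. Forti & Tesi (2004) prove convergence of symmetric analytic networks while allowing for non-isolated equilibria. Uniqueness or finiteness results are available under sign constraints (Piotrowski et al., 2021) and for one-dimensional maps (Terasaki & Nakajima, 2024).

**Techniques:** Deducing dimension bounds from the theorem of Ax (1971) is standard in the theory of exponential equations (Kirby, 2009), and Lemma 1 is an application of this kind. Our constructions cube a small error repeatedly, like the classical examples for the effective Nullstellensatz (Kollár, 1988). Pairing slow excitation with fast inhibition to stabilize a memory is an idea of Lim & Goldman (2013).

## 3 Preliminaries

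Functions act on vectors entrywise, and $\odot$ is the entrywise product. Norms and diameters refer to the maximum norm. The letter $C$ denotes absolute constants. Throughout, $R\ge1$ and $0<\ell\le1$.

### 3.1 Recurrent Networks

The input is constant while a memory is held, so we absorb it into the biases. The logistic function is $\sigma(y)=\frac12(1+\tanh\frac y2)$.

**Elman Network:** The state $h\in[-1,1]^N$ is updated by
$$F(h)=\tanh(Wh+b).$$
Logistic networks take this form after an affine change of variables. The continuous-time network $\tau_j\dot h_j=F_j(h)-h_j$, with time constants $\tau_j>0$, has the same fixed points.

**GRU** (Cho et al., 2014)**:** With gates $z=\sigma(W_zh+b_z)$ and $r=\sigma(W_rh+b_r)$,
$$g=\tanh(W_g(r\odot h)+b_g),\qquad F(h)=(1-z)\odot h+z\odot g.$$

**LSTM** (Gers et al., 2000)**:** The state is $(h,c)\in[-1,1]^N\times\mathbb R^N$. The gates $i,f,o$ are logistic functions of affine maps of $h$, and $g=\tanh(W_gh+b_g)$. Then $F(h,c)=(h^+,c^+)$, where
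$$c^+=f\odot c+i\odot g,\qquad h^+=o\odot\tanh c^+.$$

### 3.2 Continuous Attractors and Drift

**Definition 1.** The *drift* of a set $\Gamma$ of states is $\sup_{x\in\Gamma}\|F(x)-x\|$. We write $\Delta(N,R,\ell)$ for the infimum of the drift over all connected sets of diameter at least $\ell$, in all Elman networks with $N$ neurons, weights $|W_{jk}|\le R$ and arbitrary biases.

A continuous attractor contains a connected set of positive diameter and zero drift. Our negative results use only this property, so they hold under any definition of stability.

### 3.3 Three Known Results

**Fact 1** (Ax, 1971, Theorem 3). Let $k\ge1$, and let $y_1,\dots,y_k$ be complex power series in one variable that have no constant term and are linearly independent over $\mathbb Q$. Then $\mathbb C(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.

**Fact 2** (special case of Gabrielov, 1995). For $1\le j\le n$, let $T_j(v_j)$ be holomorphic near $0$, with $T_j'$ a polynomial of degree at most 2 in $T_j$. Let $H_1,\dots,H_n$ be polynomials of degree at most 2 in $(v,T(v))$. If $0$ is an isolated zero of $H$ in $\mathbb C^n$, then its multiplicity is at most
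$$\mu_n=2^{n(n+1)/2}(3n+1)^n.$$

**Fact 3** (Basu et al., 2006, Theorem 14.16). Consider a first-order formula over $\mathbb R$ with one free variable and three quantifier blocks of sizes $k_1,k_2,k_3$. Suppose its polynomials have degree at most $d$, where $d\ge2$, and integer coefficients of at most $\beta$ bits. Then it is equivalent to a quantifier-free formula whose polynomials have integer coefficients of at most $\beta\, d^{O(k_1k_2k_3)}$ bits.

## 4 Theoretical Results

We first give the two negative results, then the constructions, and finally compare with rank-one networks.

### 4.1 Sigmoid Networks Have No Continuous Attractors

At a fixed point, the activations are rational functions of exponentials of the preactivations, and the preactivations are rational functions of the activations. Both relations cannot hold along a curve.

**Lemma 1.** *Let $\Phi$ be an $n$-tuple of rational functions in $n$ variables. Suppose $u^*\in\mathbb R^n$ solves $u=\Phi(\tanh u)$ and no denominator of $\Phi$ vanishes at $\tanh u^*$. Then $u^*$ is isolated among the complex solutions.*

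*Proof.* See Appendix A.

**Theorem 1.** *For every Elman network, GRU or LSTM, with any real weights and biases, and for every $L\ge1$, the equation $F^L(x)=x$ has finitely many solutions.*

*Proof.* See Appendix A.

The theorem covers continuous-time networks, since they share their fixed points with Elman networks. For LSTMs the forget gate matters: with $f\equiv1$ and $g\equiv0$, every value of the cell is preserved.

### 4.2 A Lower Bound on the Drift

Theorem 1 and compactness show that the drift is bounded away from zero when all parameters are bounded, but they give no rate. Our main negative result supplies one.

**Theorem 2.** *There is an absolute constant $C$ such that*
$$\Delta(N,R,\ell)\ \ge\ \left(\frac{\ell}{2R}\right)^{2^{CN^6}}.$$
*In a GRU or LSTM with $N$ units and all weights and biases in $[-R,R]$, every connected set of diameter at least $\ell$ has drift at least $(\ell e^{-R})^{2^{CN^6}}$.*

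*Proof.* See Appendix B.

The obstacle is that effective lower bounds for general nonzero expressions in nested exponentials are not known. We avoid such numbers by comparing two nearby states. The Taylor coefficients of $\tanh$ at $u$ are polynomials in $a=\tanh u$ with rational coefficients, and we treat $a$ as a free parameter. Lemma 1 and Fact 2 bound the order to which these coefficients can cancel. After truncation at that order, the worst case over all networks is a positive algebraic number, which Fact 3 bounds from below.

### 4.3 Doubly Exponentially Small Drift Is Attained

The distortion of one neuron is
$$\psi(y)=y-\tanh y,\qquad \psi'(y)=\tanh^2y,\qquad |\psi(y)|\le|y|^3/3.$$
We let a second neuron carry the distortion of the first, a third carry the distortion of the second, and so on. Each neuron works deeper in the linear region than the previous one. Given $s$, define
$$s_0=s,\qquad s_{k+1}=\psi(s_k),\qquad\text{so that}\qquad \tanh s_k=s_k-s_{k+1}.\tag{1}$$

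**Theorem 3.** *Let $N\ge2$ and $\lambda=\ell/2R$. Then*
$$\Delta(N,R,\ell)\le\lambda^{3^{N-1}}.$$
*The bound is met by a curve $\gamma(s)$, $|s|\le0.6\,\ell/R$, in a network with a linear readout $X$ that satisfies*
$$|X(F^t(\gamma(s)))-s|\le t\,|s|\,\lambda^{2\cdot3^{N-2}}\qquad\text{for all }t\ge0.$$

**Corollary 1.** *For $N\ge2$, there are a GRU and an LSTM with $N$ units, zero biases and weights in $\{0,2\}$, each having a curve of diameter at least $0.9$ and drift at most $2^{-3^N}$.*

*Proof.* See Appendix C for both statements.

Theorems 2 and 3 together give
$$\log\frac1{\Delta(N,R,\ell)}=2^{N^{\Theta(1)}}\log\frac{2R}{\ell}.$$
Larger weights thus reduce the drift polynomially, while additional neurons reduce it doubly exponentially.

### 4.4 Beyond Slow Points: An Attracting Curve

Theorem 3 concerns states that start exactly on the curve. A useful memory should also recover from perturbations of its state, and two time constants are enough to achieve this.

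Let $m\ge2$ and $N=2m+1$. Take slow excitatory neurons $g_0,\dots,g_m$ and fast inhibitory neurons $h_1,\dots,h_m$, and set
$$X=\sum_{k=0}^m g_k,\qquad e_k=X-\sum_{j=1}^k h_j\quad(0\le k\le m).$$
The dynamics are
$$\dot h_k=-h_k+\tanh e_{k-1},\qquad 4\dot g_k=-g_k+\tanh e_k.\tag{2}$$
All weights are $0$ or $\pm1$, and there are no biases. For $|s|\le1/3$, let $\gamma(s)$ be the state with $h_k=\tanh s_{k-1}$, $g_k=\tanh s_k$ for $k<m$, and $g_m=s_m$.

**Theorem 4.** *Let $\varepsilon=3^{-3^m}$, $|s|\le1/4$ and $\rho\le1/(100N^2)$. Every solution $x(t)$ of (2) with $\|x(0)-\gamma(s)\|\le\rho$ satisfies, for $0\le t\le1/(20\varepsilon)$,*
$$\|x(t)-\gamma(X(t))\|\le30N^2\big(\rho e^{-t/4}+\varepsilon\big),\qquad |X(t)-s|\le N^2\rho+\varepsilon(t+2).$$

*Proof.* See Appendix D.

The rate of attraction does not depend on $N$, and the basin has inverse polynomial width. For example, nine neurons started on the curve keep the stored value to within $10^{-6}$ for more than $10^{32}$ time units.

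### 4.5 Comparison with Rank-One Networks

Classical line attractor models feed a single weighted sum of the activities back to all neurons (Seung et al., 2000). With bounded weights, no tuning of this design matches Theorem 3.

**Proposition 1.** *If $W$ has rank one and $|W_{jk}|\le R$, then every connected set of diameter at least $\ell$ in the Elman network has drift at least $(\ell/2NR)^{CN^2R}$.*

*Proof.* See Appendix E.

For fixed $R$ and $\ell$, this bound is $\exp(-O(N^2\log N))$, whereas Theorem 3 achieves $\exp(-\Omega(3^N))$.

## 5 Conclusion

We showed that finite sigmoid networks, with or without gates, have no exact continuous attractors, and that the best approximate ones have doubly exponentially small drift. Two questions remain open. The first is the correct exponent between $3^{N-1}$ and $2^{O(N^6)}$. The second is whether the attraction of Theorem 4 can be combined with a doubly exponential rate when all neurons share one time constant.

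## References

- Ax, J. On Schanuel's conjectures. *Annals of Mathematics*, 93, 1971.
- Basu, S., Pollack, R., and Roy, M.-F. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
- Ben-Yishai, R., Bar-Or, R. L., and Sompolinsky, H. Theory of orientation tuning in visual cortex. *PNAS*, 92, 1995.
- Cho, K., et al. Learning phrase representations using RNN encoder–decoder for statistical machine translation. *EMNLP*, 2014.
- Darshan, R. and Rivkind, A. Learning to represent continuous variables in heterogeneous neural networks. *Cell Reports*, 39, 2022.
- Forti, M. and Tesi, A. Absolute stability of analytic neural networks: an approach based on finite trajectory length. *IEEE Trans. Circuits and Systems I*, 51, 2004.
- Gabrielov, A. Multiplicities of Pfaffian intersections, and the Łojasiewicz inequality. *Selecta Mathematica*, 1, 1995.
- Gers, F., Schmidhuber, J., and Cummins, F. Learning to forget: continual prediction with LSTM. *Neural Computation*, 12, 2000.
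- Hochreiter, S. and Schmidhuber, J. Long short-term memory. *Neural Computation*, 9, 1997.
- Jordan, I., Sokół, P., and Park, I. M. Gated recurrent units viewed through the lens of continuous time dynamical systems. *Frontiers in Computational Neuroscience*, 15, 2021.
- Khovanskii, A. *Fewnomials*. AMS, 1991.
- Kirby, J. The theory of the exponential differential equations of semiabelian varieties. *Selecta Mathematica*, 15, 2009.
- Kollár, J. Sharp effective Nullstellensatz. *Journal of the AMS*, 1, 1988.
- Lim, S. and Goldman, M. Balanced cortical microcircuitry for maintaining information in working memory. *Nature Neuroscience*, 16, 2013.
- Maheswaranathan, N., Williams, A., Golub, M., Ganguli, S., and Sussillo, D. Reverse engineering recurrent networks for sentiment classification reveals line attractor dynamics. *NeurIPS*, 2019.
- Noorman, M., Hulse, B., Jayaraman, V., Romani, S., and Hermundstad, A. Maintaining and updating accurate internal representations of continuous variables with a handful of neurons. *Nature Neuroscience*, 27, 2024.
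- Park, I. M., Ságodi, Á., and Sokół, P. Persistent learning signals and working memory without continuous attractors. arXiv preprint, 2023.
- Piotrowski, T., Cavalcante, R., and Gabor, M. Fixed points of nonnegative neural networks. arXiv:2106.16239, 2021.
- Ságodi, Á., Martín-Sánchez, G., Sokół, P., and Park, I. M. Back to the continuous attractor. *NeurIPS*, 2024.
- Seung, H. S. How the brain keeps the eyes still. *PNAS*, 93, 1996.
- Seung, H. S., Lee, D., Reis, B., and Tank, D. Stability of the memory of eye position in a recurrent network of conductance-based model neurons. *Neuron*, 26, 2000.
- Sussillo, D. and Barak, O. Opening the black box: low-dimensional dynamics in high-dimensional recurrent neural networks. *Neural Computation*, 25, 2013.
- Terasaki, Y. and Nakajima, K. Thermodynamic limit in learning period three. arXiv:2405.08825, 2024.
- *A differential manifold perspective and universality analysis of continuous attractors in artificial neural networks.* arXiv:2509.10514, 2025.

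## A Proofs for Sec 4.1

**Proof of Lemma 1.** Near $u^*$ the solutions form a complex analytic set. If $u^*$ is not isolated, this set contains a nonconstant holomorphic arc $u(\zeta)$ with $u(0)=u^*$.

Put $y_j=2(u_j(\zeta)-u_j^*)$. Relabel so that $y_1,\dots,y_k$ is a maximal $\mathbb Q$-linearly independent subfamily. The arc is nonconstant, so $k\ge1$.

Every $y_j$ is a rational linear combination of $y_1,\dots,y_k$. Hence every $e^{y_j}$ is algebraic over the field $\mathbb K=\mathbb C(e^{y_1},\dots,e^{y_k})$. The same is then true of
$$\tanh u_j=\frac{e^{2u_j^*}e^{y_j}-1}{e^{2u_j^*}e^{y_j}+1},$$
and therefore of $u_j=\Phi_j(\tanh u)$ and of $y_j$. Thus $\mathbb K(y_1,\dots,y_k)$ has transcendence degree at most $k$, which contradicts Fact 1. ∎

**Proof of Theorem 1.** Write every gate in terms of $\tanh$. For a solution $x$, let $u(x)$ list the arguments of all the $\tanh$ functions evaluated during $L$ steps. We claim that each state of the orbit is a fixed rational function of $\tanh u(x)$, with nonzero denominators.

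For Elman networks this is immediate. For a GRU, solving the linear recursion for $h$ around the cycle gives, in each coordinate,
$$h(0)\Big(1-\prod_{t=0}^{L-1}(1-z(t))\Big)=\sum_{t=0}^{L-1}z(t)g(t)\prod_{t'=t+1}^{L-1}(1-z(t')).$$
The factor on the left is positive. For an LSTM, the same formula holds for $c(0)$, with $f$ in place of $1-z$ and $ig$ in place of $zg$. In addition, $h(t+1)=o(t)\odot\tanh c(t+1)$. Shifting time cyclically proves the claim.

Each entry of $u(x)$ is a polynomial in the states and in $\tanh u(x)$. Therefore $u(x)$ solves one fixed equation of the form in Lemma 1. By the claim, the continuous map $x\mapsto u(x)$ is injective.

The set of solutions $x$ is closed. It is also bounded, because $\|h\|\le1$ keeps the forget gates of an LSTM away from $1$, which bounds $c$. Its image under $u$ is thus compact and consists of isolated points, so it is finite. ∎

## B Proofs for Sec 4.2

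### B.1 A Uniform Gap

For $a\in[-1,1]^n$, define
$$T_j(a,v)=\frac{(1-a_j^2)\tanh v_j}{1+a_j\tanh v_j}.$$
If $a=\tanh u$, then $T(a,v)=\tanh(u+v)-\tanh u$. For all $a$, including $a_j=\pm1$,
$$\partial T_j/\partial v_j=1-(a_j+T_j)^2.\tag{3}$$

**Lemma 2.** *Let $A\ge4$ be an integer and $a\in[-1,1]^n$. With $T=T(a,v)$, let*
$$H_j(v)=(\alpha_j+q_j(T))\,v_j-p_j(T),\qquad 1\le j\le n.$$
*Assume that $1/A\le\alpha_j\le A$, that $q_j$ is a linear form, and that $p_j$ is a polynomial of degree at most 2 without constant term. Assume that all coefficients of $q_j$ and $p_j$ lie in $[-A,A]$. Then there is $\rho\in(0,1/A]$ such that*
$$\|H(v)\|\ge A^{-2^{Cn^6}}\qquad\text{for all real }v\text{ with }\|v\|=\rho.$$

*Proof.* Let $\omega$ list $a$, the $\alpha_j$, and the coefficients of all $q_j$ and $p_j$. It ranges over a compact box $\Omega$ of dimension $O(n^3)$. Write $\mu=\mu_n=2^{O(n^2)}$.

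**Step 1: order of vanishing.** Near $0$, the equation $H(v)=0$ reads $v_j=p_j(T)/(\alpha_j+q_j(T))$, and $T$ is rational in $\tanh v$. By Lemma 1, $0$ is an isolated complex zero.

By (3) and Fact 2, the quotient of the ring of holomorphic germs by $(H_1,\dots,H_n)$ has dimension at most $\mu$. The $\mu$-th power of its maximal ideal therefore vanishes, so every $v_j^\mu$ belongs to $(H_1,\dots,H_n)$. Consequently, for each $\omega$ there is $c_\omega>0$ with
$$\|H(v)\|\ge c_\omega\|v\|^\mu\qquad\text{for all sufficiently small }v.\tag{4}$$

**Step 2: truncation.** Let $\hat T_j$ be the Taylor polynomial of $T_j$ of degree $\mu$ in $v_j$. Let $P(\omega,v)$ be $H(v)$ with $T$ replaced by $\hat T$.

For complex $|v_j|\le1/2$ we have $|\tanh v_j|\le\tan\frac12<0.55$, so $|T_j|\le2$. For $\|v\|\le1/4$, Cauchy's estimates then give
$$|T_j-\hat T_j|\le4(2\|v\|)^{\mu+1}\le1.$$
Each $H_j$ has at most $3n^2$ monomials involving $T$, and each monomial changes by at most $5\|T-\hat T\|$. Hence, for $\|v\|\le1/4$,
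$$\|H(v)-P(\omega,v)\|\le K\|v\|^{\mu+1},\qquad K=60n^2A\,2^{\mu+1}.\tag{5}$$

By (3), for $k\ge1$ the $k$-th derivative of $T_j$ at $0$ is $\pi_k(a_j)$, where $\pi_0(y)=y$ and $\pi_{k+1}=(1-y^2)\pi_k'$. The polynomial $\pi_k$ has degree $k+1$ and integer coefficients whose absolute values sum to at most $2^kk!$. Thus $(\mu!)^2P$ is a polynomial map in $(\omega,v)$ of degree $O(\mu)$, with integer coefficients of $O(\mu\log\mu)$ bits.

**Step 3: compactness.** Define
$$\Psi(\omega)=\max_{0\le\rho\le1/A}\Big(\min_{\|v\|=\rho}\|P(\omega,v)\|-K\rho^{\mu+1}\Big).$$
Writing $v=\rho w$ with $\|w\|=1$ shows that $\Psi$ is continuous. By (4) and (5), the expression in parentheses is at least $c_\omega\rho^\mu-2K\rho^{\mu+1}$ for small $\rho$. Hence $\Psi(\omega)>0$ for every $\omega$, and $\eta_*=\min_\Omega\Psi>0$.

A maximizing $\rho$ is positive, since $P(\omega,0)=0$. By (5), $\|H\|\ge\eta_*$ on the sphere of that radius. It remains to bound $\eta_*$.

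**Step 4: quantifier elimination.** The condition $\eta\le\eta_*$ is equivalent to
$$\forall\omega\in\Omega\ \ \exists\rho\in[0,1/A]\ \ \forall v:\quad \|v\|=\rho\ \Rightarrow\ \|P(\omega,v)\|\ge\eta+K\rho^{\mu+1}.$$
The conditions on maximum norms are Boolean combinations of polynomial inequalities. After clearing denominators, the degrees are $O(\mu)$ and the coefficients have $O(\mu\log\mu+\log A)$ bits. The three blocks have sizes $O(n^3)$, $1$ and $n$.

By Fact 3, the half-line $(-\infty,\eta_*]$ is described by the signs of finitely many nonzero integer polynomials in $\eta$, whose coefficients have at most
$$\beta=\mu^{O(n^4)}\log A=2^{O(n^6)}\log A$$
bits. One of these polynomials vanishes at $\eta_*$, since otherwise all signs would be constant near $\eta_*$. By Cauchy's root bound, a nonzero root of such a polynomial has absolute value at least $2^{-\beta-1}$. ∎

### B.2 Proof of Theorem 2

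Let $\Gamma$ be connected, with diameter at least $\ell$ and drift $\delta$. For Elman networks, put $A=\lceil4NR/\ell\rceil$. For gated networks, put $\kappa=1+e^{(N+1)R}$ and $A=\lceil10NR\kappa/\ell\rceil$, and note that every gate lies in $[1/\kappa,1-1/\kappa]$. We may assume $A\delta<\ell/4$, since otherwise the theorem holds.

For each model we give a continuous map $x\mapsto u\in\mathbb R^n$ with $n\le5N$, and a function $G:\mathbb R^n\to\mathbb R^n$, with three properties on $\Gamma$:

1. $\|G(u)\|\le A\delta$.
2. The state $x$ is within $A\delta$ of a fixed 2-Lipschitz function of $u$.
3. The map $v\mapsto G(u+v)-G(u)$ has the form in Lemma 2, with $a=\tanh u$.

**Elman network.** Take $u=Wh+b$ and $G(u)=u-W\tanh u-b$. Then $\|h-\tanh u\|\le\delta$ and $G(u)=W(h-\tanh u)$. Moreover, $G(u+v)-G(u)=v-WT(a,v)$, in which the bias does not appear.

**GRU.** Take $u=\big(W_g(r\odot h)+b_g,\ \frac12(W_rh+b_r)\big)$, so that $\tanh u=(g,2r-1)$. The drift bound gives $\|h-g\|\le\kappa\delta$. Replacing $h$ by $g$ in the definition of $u$ gives a quadratic map $Q(\tanh u)$. Take $G(u)=u-Q(\tanh u)$, so that $\|G(u)\|\le NR\kappa\delta$. Property 3 holds with $\alpha_j=1$, $q_j=0$ and coefficients at most $R$ in absolute value.

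**LSTM.** Let $u$ consist of the halved preactivations of $i,f,o$, the preactivation of $g$, and $c^+$. The state is within $\delta$ of $(o\odot\tanh c^+,c^+)$. Define the first $4N$ entries of $G$ as for the GRU, now replacing $h$ by $o\odot\tanh c^+$. These entries are at most $NR\delta$ in absolute value. The last $N$ entries of $G$ are
$$(1-f)\odot c^+-i\odot g.$$
On $\Gamma$ they equal $f\odot(c-c^+)$, which has norm at most $\delta$. In particular $\|c^+\|\le2\kappa$. For these entries, property 3 holds with $\alpha_j=1-f_j\ge1/\kappa$ and coefficients at most $\kappa$ in absolute value.

By property 2, the connected set $u(\Gamma)$ has diameter at least $(\ell-2A\delta)/2>\ell/4\ge1/A$. Choose $u\in u(\Gamma)$ that is farther than $1/A$ from some other point of $u(\Gamma)$, and let $\rho$ be given by Lemma 2 at $u$. By connectedness, there is $v$ with $\|v\|=\rho$ and $u+v\in u(\Gamma)$. Then
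$$2A\delta\ge\|G(u+v)-G(u)\|\ge A^{-2^{Cn^6}}.$$
Finally, $\log A=O(N\log(2R/\ell))$ for Elman networks, and $\log A=O(N(R+\log(1/\ell)))$ for gated networks. Enlarging $C$ gives both bounds. ∎

## C Proofs for Sec 4.3

**Proof of Theorem 3.** Let $n=N-1$. Use neurons $h_0,\dots,h_{n-1}$ and $y$, with readout $X=\sum_kh_k$ and updates
$$h_k^+=\tanh\Big(\sum_{j\ge k}h_j\Big),\qquad y^+=\tanh(RX).$$
Let $\gamma(s)$ have $h_k=\tanh s_k$ for $k<n-1$, $h_{n-1}=s_{n-1}$ and $y=\tanh(Rs)$. By (1), $\sum_{j\ge k}h_j=s_k$. The update therefore changes only $h_{n-1}$, and it changes it by $|s_n|$.

For $|s|\le0.6\,\ell/R$ we have $|s_1|\le0.072(\ell/R)^3\le\lambda^3$. By induction, $|s_k|\le\lambda^{3^k}$ for all $k\ge1$. The coordinate $y$ covers an interval of length $2\tanh(0.6\ell)\ge2\ell\tanh0.6>\ell$. This proves the bound on $\Delta$.

For the second statement, we may assume $s>0$ by symmetry. The sums $e_k=\sum_{j\ge k}h_j$ evolve by the map $E(e)_k=\sum_{j\ge k}\tanh e_j$. This map preserves the entrywise order. By concavity, $E(ce)\ge cE(e)$ for $e\ge0$ and $0\le c\le1$.

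Put $\bar s=(s_0,\dots,s_{n-1})$ and $\theta=s_n/s_{n-1}$. Since $E(\bar s)_k=s_k-s_n$ and the $s_k$ decrease, we have $(1-\theta)\bar s\le E(\bar s)\le\bar s$. Induction gives
$$(1-\theta)^t\bar s\le E^t(\bar s)\le\bar s.$$
The claim follows from $X=e_0$ and $\theta\le s_{n-1}^2/3\le\lambda^{2\cdot3^{n-1}}$. ∎

**Proof of Corollary 1.** Set the gate weights to zero, so that all gates equal $1/2$. Let $W_g=2U$, where $U_{kj}=1$ for $j\ge k$ and $U_{kj}=0$ otherwise. Let $\phi=\tanh$ for the GRU and $\phi=\tanh\circ\tanh$ for the LSTM. In both cases $|s-\phi(s)|\le|s|^3$.

For $|s_0|\le1/2$, put $s_{k+1}=s_k-\phi(s_k)$ and $y=(\phi(s_0),\dots,\phi(s_{N-2}),s_{N-1})$. Then
$$Uy=(s_0,\dots,s_{N-1}),\qquad \|\phi(Uy)-y\|=|s_N|\le2^{-3^N}.$$
Use the state $h=y$ for the GRU, and $(h,c)=(y/2,\tanh(Uy))$ for the LSTM. In both cases the update moves the state by $|s_N|/2$. One coordinate of the state equals $\tanh s_0$, which covers an interval of length $2\tanh\frac12>0.9$. ∎

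## D Proofs for Sec 4.4

**Proof of Theorem 4.** Let $\psi^k$ denote the $k$-th iterate of $\psi$, and define
$$v_k=\dot h_k=e_k-\psi(e_{k-1}),\qquad P_k=\sum_{j=1}^kv_j,\qquad V^2=\sum_{k=1}^mv_k^2,$$
$$p=\psi(e_m),\qquad \theta_k=\tanh^2e_k.$$
Summing the equations for the $g_k$, and differentiating the definitions of $e_k$ and $v_k$, gives
$$4\dot X=P_m-p,\qquad \dot e_k=\dot X-P_k,\qquad \dot v_k=\dot e_k-\theta_{k-1}\dot e_{k-1}.\tag{6}$$

At $\gamma(s)$ we have $X=s$, $e_k=s_k$ and $v=0$. Hence $|X(0)-s|\le N\rho$ and
$$V_0:=V(0)\le2N\sqrt m\,\rho\le\frac1{100\sqrt m}.$$
We argue up to the first time at which the solution leaves the region $|X|\le1/3$, $V\le1/(8\sqrt m)$.

**Step 1: bounds in the region.** From $e_k=v_k+\psi(e_{k-1})$, induction gives $|e_k|\le1/3$. On $[-1/3,1/3]$ the function $\psi$ is $\frac19$-Lipschitz. Therefore
$$|e_k-\psi^k(X)|\le\tfrac98V,\qquad |\psi^k(X)|\le3^{-3^k},\qquad |p|\le\varepsilon+V/8.\tag{7}$$
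For $k\ge1$, it follows that $\theta_k^2\le e_k^4\le8\cdot27^{-4k}+13V^4$. Thus
$$\theta_0^2+\sum_{k=1}^{m-1}k\theta_k^2\le\frac1{81}+2\cdot10^{-5}+\frac{13}{2\cdot8^4}<\frac1{64}.\tag{8}$$

**Step 2: attraction.** We use the identity $\sum_kv_kP_k=\frac12(P_m^2+V^2)$ and the bound $|P_k|\le\sqrt k\,V$. By (6), (8) and the Cauchy–Schwarz inequality,
$$\begin{aligned}
\frac12\frac{d}{dt}V^2&=P_m\dot X-\frac{P_m^2+V^2}{2}-\sum_{k=1}^mv_k\theta_{k-1}(\dot X-P_{k-1})\\
&\le-\frac{P_m^2}{4}-\frac{V^2}{2}+\frac{|P_m||p|}{4}+\frac{V(|P_m|+|p|)}{32}+\frac{V^2}{8}\\
&\le-\frac{11}{32}V^2+\frac9{64}p^2\\
&\le-\frac{V^2}{3}+\frac{\varepsilon^2}{3}.
\end{aligned}$$
The third line applies $|ab|\le(a^2+b^2)/2$ to each product. The fourth uses $p^2\le2\varepsilon^2+V^2/32$. We conclude that
$$V(t)\le V_0e^{-t/3}+\varepsilon<\frac{1}{8\sqrt m}.\tag{9}$$

**Step 3: the stored value.** By (6), $\frac d{dt}(X+e_m/3)=-p/3$. Using (7) and (9),
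$$|X(t)-X(0)|\le\frac13\int_0^t|p|+\frac{|e_m(0)|+|e_m(t)|}{3}\le\frac78V_0+\frac38\varepsilon t+\frac{17}{12}\varepsilon.$$
Since $N\rho+V_0\le N^2\rho$, we obtain
$$|X(t)-s|\le N^2\rho+\varepsilon(t+2).$$
For $t\le1/(20\varepsilon)$, the right side is below $1/12$. Together with (9), this shows that the solution stays in the region up to that time.

**Step 4: individual neurons.** Let $w_k=g_k-\tanh e_k$. Then $\dot w_k=-w_k/4-(1-\theta_k)\dot e_k$, and
$$|w_k(0)|\le2N\rho+\varepsilon,\qquad |\dot e_k|\le2\sqrt m\,V_0e^{-t/3}+3\sqrt m\,\varepsilon.$$
Integrating, and using $\sqrt m\,V_0\le N^2\rho$, gives
$$|w_k(t)|\le25N^2\rho e^{-t/4}+13\sqrt m\,\varepsilon.$$
By (7), each $g_k$ differs from its value at $\gamma(X(t))$ by at most $|w_k|+\frac98V+\varepsilon$. Each $h_k=\tanh e_{k-1}-v_k$ differs from its value there by at most $\frac{17}8V$. With (9), this proves the remaining bound. ∎

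## E Proofs for Sec 4.5

**Proof of Proposition 1.** Write $W=pq^\top$ with $\|p\|=1$ and $\|q\|\le R$. Let $\Gamma$ be connected, with diameter at least $\ell$ and drift $\delta$. We may assume $\delta<\ell/4$. Define
$$f(x)=x-\sum_jq_j\tanh(p_jx+b_j).$$
For $h\in\Gamma$ we have $|f(q^\top h)|\le NR\delta$. Moreover, $h$ is within $\delta$ of a 1-Lipschitz function of $q^\top h$. Hence $q^\top\Gamma$ contains an interval $[x_0-\rho,x_0+\rho]$ with $\rho=\ell/4$ and $|x_0|\le NR$.

We clear the poles of $f$ by setting
$$D(\zeta)=\prod_j\frac{\cosh(p_j(x_0+\zeta)+b_j)}{\cosh(p_jx_0+b_j)},\qquad E(\zeta)=f(x_0+\zeta)D(\zeta).$$
The function $E$ is entire. The addition formulas for $\cosh$ and $\sinh$ give $|E(\zeta)|\le(|\zeta|+2NR)e^{N|\zeta|}$ on $\mathbb C$, and $e^{-N|\zeta|}\le D(\zeta)\le e^{N|\zeta|}$ on $\mathbb R$.

Put $B=4NR$. Then $f(x_0+B)\ge1$, so $E(B)\ge e^{-NB}$. Also, $|E|\le e^{5NB}$ on the circle $|\zeta|=4B$. Let $E_d$ be the Taylor polynomial of $E$ of degree $d=\lceil9NB\rceil$. Since $2^d\ge e^{6NB}$, Cauchy's estimates give, for $|\zeta|\le B$,
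$$|E(\zeta)-E_d(\zeta)|\le\frac13e^{5NB}\Big(\frac{|\zeta|}{4B}\Big)^d\le\frac13e^{-NB}\Big(\frac{|\zeta|}{2B}\Big)^d.$$
In particular, $|E_d(B)|\ge\frac23e^{-NB}$. Chebyshev's growth inequality states that $|E_d(B)|\le(2B/\rho)^d\max_{[-\rho,\rho]}|E_d|$. Combining these bounds,
$$NR\,\delta\,e^N\ \ge\ \max_{[-\rho,\rho]}|E|\ \ge\ \frac13e^{-NB}\Big(\frac{\rho}{2B}\Big)^d.$$
Since $d=O(N^2R)$ and $\rho/2B=\ell/(32NR)$, the proposition follows. ∎
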